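\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\htv}{\hat{\bm{\theta}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{A short convergence proof for the ML iteration in the directed
graph model with beta-distributed edge-weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Bolla, Elbanna and Mala estimate the parameters of a directed graph with
beta-distributed edge-weights by a fixed point iteration. They prove that it
is a contraction near the ML estimate, and that it converges geometrically
from a specially chosen point. We give a shorter proof of a stronger
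statement. If distances are measured between the digamma values of the
parameters, then the iteration contracts every ball around the estimate, so
it converges geometrically from every point. The proof uses only the
positivity of one variance, the mean value theorem, and averaging. An
elementary proof that the estimate exists is included.

\noindent
\textbf{Keywords}: beta-distribution, ML estimation, digamma function,
contraction, global convergence

\noindent
\textit{MSC2020}: 62F10, 65H10.

\section{Introduction}\label{intro}

In exponential family random graph models with parameters attached to the
vertices, the ML equations are often solved by fixed point iteration, see,
e.g.,~\cite{BEM,CDS}. In the model of Bolla, Elbanna and Mala~\cite{BEM}, the
edge $i\to j$ has a beta-distributed weight with parameters $a_i$ and $b_j$.
Each step $\tv\mapsto f(\tv)$ of their iteration inverts the \textit{digamma
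function} $\psi=\Gamma'/\Gamma$, as in Minka's iteration for the Dirichlet
distribution~\cite{Minka}.

The main convergence theorem of~\cite{BEM} (Theorem~2 there) says that $f$ is
a contraction on some closed neighborhood of the ML estimate $\htv$. Its proof
starts from an inequality of Alzer and Wells~\cite{AW} between $\psi'$,
$\psi''$ and $\psi'''$. This gives the convexity of $1/\psi'$, and then
\begin{equation}\label{rho}
 \rho(x,y):=\psi'(x+y)\left(\frac1{\psi'(x)}+\frac1{\psi'(y)}\right)<1,
 \qquad x,y>0 .
\end{equation}
Next, the four blocks of the Jacobian of $f$ at $\htv$ are computed, the
column-sums are bounded by~(\ref{rho}), and a local contraction criterion is
applied. As the neighborhood is unknown, three more propositions and the
duplication formula are used to reach it from one explicit starting point
(Theorem~3 there). We know of no other proof in the literature.

We use instead the distance
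\begin{equation}\label{d}
 d(\tv,\tv')=\max_{\ell}|\psi(\theta_\ell)-\psi(\theta'_\ell)| .
\end{equation}
The point is that \textit{addition of two numbers is a contraction on the
digamma scale}, as long as they stay in a compact interval. On this scale the
coordinates of $f$ are averages of such sums, shifted by constants, so $f$ is
a contraction too. This single estimate gives both convergence theorems, for
every neighborhood size and every starting point, together with the uniqueness
of $\htv$. It needs neither the Jacobian of $f$ nor any derivative of $\psi$
beyond the first, because $1-\rho$ is a positive multiple of a variance.

Several ingredients have precedents. Chatterjee, Diaconis and
Sly~\cite[Theorem~1.5]{CDS} obtained global convergence for Bernoulli edges by
showing that the second iterate of their map contracts the maximum norm on
bounded sets; we follow that scheme. The convexity route to~(\ref{rho}) goes
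back to~\cite{TWW}. The equivalence of~(\ref{rho}) with the positive
definiteness of the Fisher information of the beta-distribution is also known.
In~\cite[Proposition~3 and Lemma~16]{LPP} it is used to deduce the latter from
the former. We use it in the opposite direction, in line with the remark
in~\cite{Ronning} that the concavity of the Dirichlet log-likelihood follows
from its exponential family form. That information matrices govern local
rates of convergence is familiar from the EM algorithm~\cite{DLR}. Our
contribution is the choice of~(\ref{d}), which turns the known
inequality~(\ref{rho}) into a global statement about $f$. No result of the
cited papers is assumed below.

Section~\ref{model} recalls the model and states when the ML estimate exists.
Section~\ref{algorithm} proves the convergence theorems, and
Section~\ref{application} applies the argument to two related iterations.
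Appendix~A contains the facts about $\psi$, Appendix~B treats existence, and
Appendix~C recovers the particular norm used in~\cite{BEM}.

The whole proof of the main theorem consists of Lemma~\ref{add} and the
paragraph following Theorem~\ref{t2}. As in~\cite{BEM}, that theorem takes a
solution of the ML equations as given, so it does not depend on Appendix~B.

\section{The model and its likelihood equations}\label{model}

Let $n\ge2$. The off-diagonal entries $w_{ij}\in(0,1)$ of the $n\times n$
matrix $\W$ are independent, and $w_{ij}$ has density
$$
 \frac{w^{a_i-1}(1-w)^{b_j-1}}{B(a_i,b_j)},\qquad\text{where}\quad
 B(x,y)=\frac{\Gamma(x)\Gamma(y)}{\Gamma(x+y)} .
$$
The parameter is
$\tv=(a_1,\dots,a_n,b_1,\dots,b_n)\in\Theta=(0,\infty)^{2n}$. Put
$R_i=\sum_{j\ne i}\ln w_{ij}$ and $C_j=\sum_{i\ne j}\ln(1-w_{ij})$.
Differentiating the log-likelihood gives the ML equations
\begin{equation}\label{le}
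\begin{aligned}
 \psi(a_i)&=\frac1{n-1}\Big[R_i+\sum_{j\ne i}\psi(a_i+b_j)\Big],
   \quad i=1,\dots,n;\\
 \psi(b_j)&=\frac1{n-1}\Big[C_j+\sum_{i\ne j}\psi(a_i+b_j)\Big],
   \quad j=1,\dots,n.
\end{aligned}
\end{equation}
Call $\W$ \textit{degenerate} if there are nonnegative numbers
$\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$, not all zero, such that
\begin{equation}\label{deg}
 \alpha_i=(\alpha_i+\beta_j)\,w_{ij}\qquad\text{for all } i\ne j .
\end{equation}

\begin{theorem}\label{t1}
Equations~(\ref{le}) have a solution in $\Theta$ if and only if $\W$ is not
degenerate, and then they have exactly one. For $n\ge3$ this happens with
probability~1.
\end{theorem}

The proof is in Appendix~B. The condition $n\ge3$ is not stated in Theorem~1
of~\cite{BEM}, but it is needed. Indeed, for $n=2$ every $\W$ is degenerate:
take $\alpha_i=w_{ij}$ and $\beta_j=1-w_{ij}$ for $i\ne j$.

\section{Convergence of the iteration algorithm}\label{algorithm}

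The function $\psi$ maps $(0,\infty)$ onto $\R$, and $\psi'>0$ (see
Appendix~A). Hence~(\ref{d}) is a complete metric on $\Theta$ that induces the
usual topology, and its closed balls are products of compact intervals. The
map $f=(g_1,\dots,g_n,h_1,\dots,h_n):\Theta\to\Theta$ of~\cite{BEM} is defined
by
\begin{equation}\label{f}
\begin{aligned}
 \psi(g_i(\tv))&=\frac1{n-1}\Big[R_i+\sum_{j\ne i}\psi(a_i+b_j)\Big],\\
 \psi(h_j(\tv))&=\frac1{n-1}\Big[C_j+\sum_{i\ne j}\psi(a_i+b_j)\Big].
\end{aligned}
\end{equation}
Its fixed points are the solutions of~(\ref{le}), and the algorithm is
$\tv^{(k+1)}=f(\tv^{(k)})$.

\begin{theorem}\label{t2}
Let $\htv$ solve~(\ref{le}), let $r>0$ be arbitrary, and let
$K=\{\tv:\,d(\tv,\htv)\le r\}$. Then $f$ maps the closed neighborhood $K$ of
$\htv$ into itself, and there is a $q<1$ such that
\begin{equation}\label{contr}
 d(f(\tv),f(\tv'))\le q\,d(\tv,\tv'),\qquad \tv,\tv'\in K .
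\end{equation}
For every $\tv^{(0)}\in K$ we have $d(\tv^{(k)},\htv)\le q^k r$. Moreover,
$\htv$ is the only solution of~(\ref{le}).
\end{theorem}

\noindent\textbf{Proof.}
Choose a compact interval $I\subset(0,\infty)$ with $K\subset I^{2n}$. By
Lemma~\ref{add} of Appendix~A, there is a $q<1$ such that
$$
 |\psi(a_i+b_j)-\psi(a'_i+b'_j)|\le q\,d(\tv,\tv')
$$
for all $\tv,\tv'\in K$ and all $i,j$. By~(\ref{f}), each of
$\psi(g_i(\tv))-\psi(g_i(\tv'))$ and $\psi(h_j(\tv))-\psi(h_j(\tv'))$ is an
average of $n-1$ such differences. This proves~(\ref{contr}). Taking
$\tv'=\htv$ gives $f(K)\subset K$ and $d(\tv^{(k)},\htv)\le q^kr$. A second
fixed point would lie in $K$ for large $r$, contradicting~(\ref{contr}).
$\square$

\medskip
The statement of Theorem~2 of~\cite{BEM} names no metric, while its proof uses
the $L_1$-norm. That version is also a consequence of Theorem~\ref{t2}, see
Appendix~C. Since $r$ is arbitrary, no special starting point has to be
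constructed.

\begin{theorem}\label{t3}
Suppose that~(\ref{le}) has a solution $\htv$; for $n\ge3$ this holds with
probability~1. Then for every $\tv^{(0)}\in\Theta$ there are $A<\infty$ and
$q<1$ such that $\|\tv^{(k)}-\htv\|_\infty\le Aq^k$ for all $k\ge0$.
\end{theorem}

\noindent\textbf{Proof.}
Take $r>d(\tv^{(0)},\htv)$, and $I$, $q$ as above. By the mean value theorem,
$\|\tv^{(k)}-\htv\|_\infty\cdot\min_I\psi'\le d(\tv^{(k)},\htv)\le q^kr$.
$\square$

\medskip
Theorem~3 of~\cite{BEM} is the case $\tv^{(0)}=\varepsilon\one$ with one
particular $\varepsilon>0$, where $\one=(1,\dots,1)$.

\section{Applications}\label{application}

Suppose first that only some of the edge-weights are observed, with at least
one edge leaving and one entering each vertex. In~(\ref{le}) and~(\ref{f}) all
sums then run over the observed edges, and $n-1$ is replaced by the number of
terms. These are still averages, so Theorem~\ref{t2} holds with the same
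proof.

Next, consider a sample from the Dirichlet distribution with parameters
$x_1,\dots,x_m$, $m\ge2$. The iteration of~\cite{Minka} is
$\psi(x_\ell^{\rm new})=\psi(x_1+\dots+x_m)+c_\ell$, where $c_\ell$ is the
sample mean of the logarithm of the $\ell$th component. Lemma~\ref{add} holds
for $m$ summands: in its proof take $X=\sum_\ell(\ln w_\ell)/\psi'(x_\ell)$
with a Dirichlet vector $(w_1,\dots,w_m)$. So this iteration also converges
geometrically from every point whenever the ML estimate exists.

\section*{Appendix}

\subsection*{A. Estimates for the digamma function}

Comparing the standard series $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ with its first
term and with an integral gives
\begin{equation}\label{tri}
 \max\Big\{\frac1x,\frac1{x^2}\Big\}<\psi'(x)<\frac1x+\frac1{x^2},\qquad x>0.
\end{equation}
In particular, $\psi$ is an increasing diffeomorphism of $(0,\infty)$ onto
$\R$.

\begin{lemma}\label{add}
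For every compact interval $I\subset(0,\infty)$ there is a $q<1$ such that,
for all $x_0,x_1,y_0,y_1\in I$,
$$
 |\psi(x_1+y_1)-\psi(x_0+y_0)|\le
 q\max\{|\psi(x_1)-\psi(x_0)|,\ |\psi(y_1)-\psi(y_0)|\}.
$$
\end{lemma}

\noindent\textbf{Proof.}
Let $w$ be beta-distributed with parameters $x,y>0$. Put $u=1/\psi'(x)$,
$v=1/\psi'(y)$ and $X=u\ln w+v\ln(1-w)$. This variable is not almost surely
constant, and $\E e^{tX}=B(x+tu,y+tv)/B(x,y)$ for $t$ near $0$. Taking the
second logarithmic derivative at $t=0$, we get
$$
 0<\Var X=u^2\psi'(x)+v^2\psi'(y)-(u+v)^2\psi'(x+y)=(u+v)\,[1-\rho(x,y)],
$$
with $\rho$ as defined in~(\ref{rho}). By continuity,
$q:=\max_{I\times I}\rho<1$.

Now define $x_t,y_t\in I$ for $0\le t\le1$ by interpolating $\psi(x_t)$ and
$\psi(y_t)$ linearly between their values at $t=0$ and $t=1$. Then
$$
 \frac{\mathrm d}{\mathrm dt}\,\psi(x_t+y_t)=\psi'(x_t+y_t)
 \left(\frac{\psi(x_1)-\psi(x_0)}{\psi'(x_t)}
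      +\frac{\psi(y_1)-\psi(y_0)}{\psi'(y_t)}\right).
$$
In absolute value this is at most $\rho(x_t,y_t)\le q$ times the maximum in
the statement. The mean value theorem finishes the proof. $\square$

\medskip
The next lemma is used only in Appendix~B.

\begin{lemma}\label{log}
For $0<x<s$ we have
$$
 \ln\frac sx<\psi(s)-\psi(x)<\ln\frac sx+\frac1x
 \qquad\text{and}\qquad \psi(2x)-\psi(x)>\frac1{2x}.
$$
\end{lemma}

\noindent\textbf{Proof.}
Integrate~(\ref{tri}) over $[x,s]$ and over $[x,2x]$. $\square$

\subsection*{B. Proof of Theorem~\ref{t1}}

Uniqueness is part of Theorem~\ref{t2}. In~\cite{BEM}, existence is derived
from the theory of the mean parameter space, and the solution then serves as
an upper bound for an increasing orbit of $f$. We borrow the increasing orbit,
but bound it directly. For $p\in[0,1]$ and $w\in(0,1)$, let
$$
 H(p,w)=p\ln\frac pw+(1-p)\ln\frac{1-p}{1-w},\qquad 0\ln0=0,
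$$
be the Kullback--Leibler divergence. It is continuous and nonnegative, and it
vanishes only for $p=w$.

\medskip\noindent
\textit{If $\W$ is not degenerate, there is a solution.}
Let $M>0$ be the largest of the numbers $-R_i/(n-1)$ and $-C_j/(n-1)$, and
start from $\tv^{(0)}=\delta\one$ with $\delta=1/(2M)$. Lemma~\ref{log} gives
$\psi(2\delta)-M>\psi(\delta)$, so $\tv^{(0)}\le f(\tv^{(0)})$
coordinate-wise. Since $f$ preserves this order, every point $\tv$ of the orbit
satisfies $\tv\le f(\tv)$. For such a point, (\ref{f}) and Lemma~\ref{log} give
$$
 0\le\sum_{j\ne i}\big[\ln w_{ij}+\psi(a_i+b_j)-\psi(a_i)\big]
 <\sum_{j\ne i}\ln\frac{(a_i+b_j)w_{ij}}{a_i}+\frac{n-1}{a_i}.
$$
This and the same computation for $b_j$ yield
$$
 \sum_{j\ne i}a_i\ln\frac{a_i}{(a_i+b_j)w_{ij}}<n-1,\qquad
 \sum_{i\ne j}b_j\ln\frac{b_j}{(a_i+b_j)(1-w_{ij})}<n-1 .
$$
Adding these $2n$ inequalities, we obtain
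$$
 D(\tv):=\sum_{i\ne j}(a_i+b_j)\,H\Big(\frac{a_i}{a_i+b_j},w_{ij}\Big)
 <2n(n-1).
$$
If terms with $a_i+b_j=0$ are read as $0$, then $D$ is continuous and
homogeneous of degree one on $[0,\infty)^{2n}$. As $\W$ is not degenerate, $D$
is positive except at the origin. Hence $D(\tv)\ge c\|\tv\|_1$, where $c>0$ is
the minimum of $D$ on the unit simplex. The increasing orbit is therefore
bounded. Its limit lies in $\Theta$ and is a fixed point of the continuous
map~$f$.

\medskip\noindent
\textit{If $\W$ is degenerate, there is no solution.}
Suppose that $\tv$ solves~(\ref{le}), and put $p_{ij}=a_i/(a_i+b_j)$. The first
inequality of Lemma~\ref{log} gives
$$
 \sum_{j\ne i}\ln\frac{w_{ij}}{p_{ij}}<0\quad\text{for each } i,\qquad
 \sum_{i\ne j}\ln\frac{1-w_{ij}}{1-p_{ij}}<0\quad\text{for each } j.
$$
Adding these with the weights $\alpha_i$ and $\beta_j$ of~(\ref{deg}) gives
$\sum_{i\ne j}(\alpha_i+\beta_j)H(w_{ij},p_{ij})<0$, which is impossible.

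\medskip\noindent
\textit{For $n\ge3$, degeneracy has probability $0$.}
Under~(\ref{deg}), for $i\ne j$ we have $\alpha_i>0$ if and only if
$\beta_j>0$. Any two indices $i,i'$ admit a $j$ different from both, so all
$2n$ numbers are positive as soon as one of them is. The odds
$x_{ij}=w_{ij}/(1-w_{ij})$ then equal $\alpha_i/\beta_j$, whence
$x_{12}x_{23}x_{31}=x_{21}x_{32}x_{13}$. This determines $w_{12}$ from five
other weights. Since $w_{12}$ is independent of them and has a density, the
event has probability $0$. $\square$

\subsection*{C. Contraction in the $L_1$-norm}

The following is not needed for convergence. It shows that the change of
metric loses nothing of what is proved in~\cite{BEM}.

\begin{proposition}
If $\htv$ solves~(\ref{le}), then $f$ maps every sufficiently small closed
$L_1$-ball around $\htv$ into itself and is an $L_1$-contraction there.
\end{proposition}

\noindent\textbf{Proof.}
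Let $\Psi$ apply $\psi$ to each coordinate. By~(\ref{f}), $\Psi\circ f$ is the
gradient of
$$
 \frac1{n-1}\Big[\sum_ia_iR_i+\sum_jb_jC_j
 +\sum_{i\ne j}\ln\Gamma(a_i+b_j)\Big],
$$
so its derivative $S$ at $\htv$ is symmetric. Let $\Delta$ be the diagonal
matrix $\Psi'(\htv)$. Since $f(\htv)=\htv$, we have $f'(\htv)=\Delta^{-1}S$.
The transpose $S\Delta^{-1}$ is the derivative of $\Psi\circ f\circ\Psi^{-1}$
at $\Psi(\htv)$, so~(\ref{contr}) gives
$\|f'(\htv)\|_1=\|S\Delta^{-1}\|_\infty\le q$ for the induced matrix norms. By
continuity, $\|f'\|_1\le(1+q)/2$ on every sufficiently small ball around
$\htv$, and both claims follow from the mean value inequality. $\square$

\begin{thebibliography}{9}

\bibitem{AW} Alzer, H., Wells, J., Inequalities for the polygamma functions,
\textit{SIAM J. Math. Anal.} \textbf{29} (1998), 1459--1466.

\bibitem{BEM} Bolla, M., Elbanna, A., Mala, J., Estimating parameters of a
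directed weighted graph model with beta-distributed edge-weights,
arXiv:1707.08904 (2017).

\bibitem{CDS} Chatterjee, S., Diaconis, P., Sly, A., Random graphs with a
given degree sequence, \textit{Ann. Appl. Probab.} \textbf{21} (2011),
1400--1435.

\bibitem{DLR} Dempster, A. P., Laird, N. M., Rubin, D. B., Maximum likelihood
from incomplete data via the EM algorithm, \textit{J. Roy. Statist. Soc. B}
\textbf{39} (1977), 1--38.

\bibitem{LPP} Le Brigant, A., Preston, S. C., Puechmorel, S., Fisher--Rao
geometry of Dirichlet distributions, arXiv:2005.05608 (2020).

\bibitem{Minka} Minka, T. P., Estimating a Dirichlet distribution, Technical
report (2000, revised 2012).

\bibitem{Ronning} Ronning, G., Maximum likelihood estimation of Dirichlet
distributions, \textit{J. Statist. Comput. Simul.} \textbf{32} (1989),
215--221.

\bibitem{TWW} Trimble, S. Y., Wells, J., Wright, F. T., Superadditive
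functions and a statistical application, \textit{SIAM J. Math. Anal.}
\textbf{20} (1989), 1255--1259.

\end{thebibliography}

\end{document}
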